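# Evaluation complexity and local behaviour of non-monotone Goldstein linesearch algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotone Goldstein linesearch analysed by Cartis, Sampaio and Toint has parameters $0<\alpha<\beta<1$ and uses the largest of the last $M+1$ objective values in both of its inequalities. Its behaviour on well-behaved problems with Lipschitz gradient is investigated. With gradient-related directions, on convex or real-analytic functions with bounded level sets, a gradient of norm at most $\epsilon$ is found in $O((M+1)\epsilon^{-1})$ iterations and $O((M+1)\epsilon^{-1}\log\epsilon^{-1})$ evaluations. For every $M\ge1$, both bounds are attained by steepest descent on univariate strongly convex functions. For condition number $Q$, linear convergence is guaranteed if $\beta<1/(1+\sqrt Q)$, and it can fail for every larger $\beta$ when $M\geq1$ and $\alpha<\frac12$. Two further results assume $M\ge1$, a unit initial stepsize and $\beta>\frac12+2\alpha$. Newton's method, started near the minimizer of a strongly convex function with generic third derivative, needs $\Theta(M\epsilon^{-1/2})$ iterations. The BFGS method never converges to a non-degenerate minimizer, unless it hits it exactly in finitely many steps.

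**Keywords:** non-linear optimization; evaluation complexity; non-monotone methods; Goldstein linesearch; Newton's method; BFGS method

## 1. Introduction

Non-monotone linesearches were introduced by Grippo et al. [1] to let Newton's method take its full step more often. They compare a trial value with a *reference value*, the largest of the last $M+1$ objective values. Cartis et al. [2] combined this idea with Goldstein's two-sided test [3] and with a practical search that can both shorten and lengthen the step. For gradient-related directions and smooth non-convex objectives, they showed that $O((M+1)\epsilon^{-2})$ iterations suffice to reduce the gradient norm below $\epsilon$. Non-monotone Goldstein rules also appear in the convergence theory of Sun et al. [4], and the complexity of non-monotone backtracking rules was later analysed by Grapiglia and Sachs [5,6].

On easier problems, memory is generally understood to preserve the usual rates. Dai [7] proved R-linear convergence of non-monotone backtracking on strongly convex functions. Qian et al. [8] obtained convergence and rates under the Kurdyka–Łojasiewicz property, and Liu et al. [9] recently established superlinear rates. These analyses assume bounded stepsizes, a decrease proportional to the squared step, or steps tending to zero. The linesearch of [2] enforces none of these properties, and its behaviour near a minimizer does not seem to have been studied.

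There is a specific reason to study it. Because the reference value also appears in the *lower* Goldstein inequality, this linesearch can require the objective to increase. An iterate that lands very near a minimizer is sent back almost to the reference level, and that level is lowered by an amount proportional to the small gradient. A more accurate step can therefore mean slower progress.

The purpose of this paper is to quantify this effect. We first show that the worst-case iteration complexity is of order $(M+1)\epsilon^{-1}$ on a class containing the convex and the real-analytic functions with bounded level sets. When $M\ge1$, strong convexity alone does not improve this order. For $\alpha<\frac12$, we locate the value of $\beta$ below which linear convergence is recovered.

We then consider fast local methods, for $M\ge1$, a unit initial stepsize and $\beta>\frac12+2\alpha$. Here the difficulty is no longer a matter of worst cases. Near a non-degenerate minimizer, a method of exact order $p>1$ needs $\Theta(M\epsilon^{-(1-1/p)})$ iterations, which *increases* with $p$. Moreover, no infinite BFGS run converges to such a minimizer, whatever the function, the starting point and the initial matrix. By contrast, the failures of BFGS found by Dai [10] and Mascarenhas [11] occur on specially constructed non-convex functions, and BFGS with the usual monotone linesearches converges on strongly convex ones [12].

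Our results also show that the assertion $\lim_k\|g_k\|=0$, made at the end of Section 3 of [2], is incorrect for $M\ge1$. The iteration bound of [2] is not affected.

Section 2 recalls the algorithm, Section 3 gives the worst-case bounds and Section 4 treats Newton and quasi-Newton directions. Section 5 discusses a remedy and some open questions.

## 2. The problem and algorithm

We consider the problem
$$\min_{x\in\Re^n}f(x) \tag{2.1}$$
and make the following assumptions throughout.

**AF0** There is a constant $\kappa_{\rm lbf}$ such that $f\ge\kappa_{\rm lbf}$ on $\Re^n$.

**AF1** $f$ is continuously differentiable, with gradient $g$.

**AF2** $g$ is Lipschitz continuous on $\Re^n$, with constant $L_g$.

We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k=t_kd_k$. The direction $d_k$ always satisfies $\gamma_k\overset{\rm def}{=}-\langle g_k,d_k\rangle>0$. The directions are *gradient-related* if, for some constants $\kappa_1,\kappa_2>0$ and all $k$,
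$$\gamma_k\ge\kappa_1\|g_k\|^2\quad\text{and}\quad\|d_k\|\le\kappa_2\|g_k\|. \tag{2.2}$$
The reference value is $R_k=\max_{0\le j\le M}f_{k-j}$, with $x_j=x_0$ for $j<0$. A stepsize $t>0$ is *acceptable* if
$$f(x_k+td_k)\le R_k-\alpha t\gamma_k \tag{2.3}$$
and
$$f(x_k+td_k)\ge R_k-\beta t\gamma_k. \tag{2.4}$$
It is *too long* if (2.3) fails and *too short* if (2.4) fails. It cannot be both. The method of [2] can then be stated as follows.

> **Algorithm 2.1** A non-monotone Goldstein linesearch algorithm.
>
> **Step 0: Initialization.** Choose $x_0$, $\epsilon\ge0$, $t_{\rm ini}>0$, an integer $M\ge0$ and $0<\alpha<\beta<1$. Set $k=0$.
>
> **Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2: Direction.** Select $d_k$ with $\gamma_k>0$.
>
> **Step 3: Bracketing.** Try $t=t_{\rm ini}$. If it is too long, halve $t$ until it no longer is. If instead it is too short, double $t$ until it no longer is. If the last trial is acceptable, go to Step 5.
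>
> **Step 4: Bisection.** The last two trials are a too short $t_{\rm low}$ and a too long $t_{\rm up}=2t_{\rm low}$. Repeatedly try $t=\frac12(t_{\rm low}+t_{\rm up})$, replacing $t_{\rm low}$ by $t$ if $t$ is too short and $t_{\rm up}$ by $t$ if it is too long, until $t$ is acceptable.
>
> **Step 5: New iterate.** Set $t_k=t$ and $x_{k+1}=x_k+t_kd_k$, increment $k$ and go to Step 1.

Each iteration uses one gradient evaluation and a number $N_k$ of function evaluations. A run is *infinite* if $\epsilon=0$ and $g_k\ne0$ for all $k$. It follows from (2.3) that
$$f_{k+1}<R_k,\qquad R_{k+1}\le R_k\le f_0,\qquad R_{k+M+1}=\max_{k\le j\le k+M}f_{j+1}. \tag{2.5}$$

## 3. Worst-case evaluation complexity analysis

We begin with the decrease achieved by one iteration and its cost. The lower bounds on the stepsize and on the bracket width in the next proof are versions of Lemmas 3.1 and 3.3 in [2].

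**Lemma 3.1** *Suppose that* (2.2) *holds. Then the linesearch terminates, and there are constants $\kappa_3,\kappa_4>0$, depending only on $\alpha,\beta,\kappa_1,\kappa_2,L_g$ and $t_{\rm ini}$, such that*
$$R_k-f_{k+1}\ge\kappa_3\|g_k\|\max\left[\|g_k\|,\sqrt{R_k-f_k}\right] \tag{3.1}$$
*and*
$$1+\log_2(t_k/t_{\rm ini})\le N_k\le\kappa_4+2\log_2\max[1,t_k/t_{\rm ini}]. \tag{3.2}$$

*Proof* If $t$ is not too short, then (2.4) and AF2 give
$$R_k-f_k+(1-\beta)t\gamma_k\le\tfrac12L_gt^2\|d_k\|^2. \tag{3.3}$$
Hence $t\ge t_{\min}\overset{\rm def}{=}2(1-\beta)\kappa_1/(L_g\kappa_2^2)$, which bounds the number of halvings by a constant. Doubling stops because of AF0.

Consider any bracket in Step 4, and let $w=t_{\rm up}-t_{\rm low}$. Then
$$(\beta-\alpha)t_{\rm low}\gamma_k-\alpha w\gamma_k<f(x_k+t_{\rm up}d_k)-f(x_k+t_{\rm low}d_k)\le w\left(-\gamma_k+L_gt_{\rm up}\|d_k\|^2\right).$$
Since $t_{\rm up}\le2t_{\rm low}$, we obtain $w>w_{\min}\overset{\rm def}{=}(\beta-\alpha)\kappa_1/(2L_g\kappa_2^2)$. Thus bisection terminates.

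The first bracket has width at most $t_k$, so there are at most $1+\log_2\max[1,t_k/w_{\min}]$ bisections. If $j\geq1$ doublings occur, then $t_k\ge2^{j-1}t_{\rm ini}$. This proves the upper bound in (3.2). The lower bound holds because no trial exceeds twice the largest previous one.

Finally, (2.2) and (2.3) give
$$R_k-f_{k+1}\ge\alpha\kappa_1t_k\|g_k\|^2\ge\alpha(\kappa_1/\kappa_2)\|g_k\|\,\|s_k\|.$$
Now $t_k\ge t_{\min}$, and $\|s_k\|^2\ge2(R_k-f_k)/L_g$ by (3.3). This yields (3.1). □

Any single descent direction satisfies (2.2) for some constants, so Algorithm 2.1 is always well defined. We now specify the class of problems of interest.

**AF3** There are a finite set $V\subset\Re$ and a constant $D>0$ such that ${\rm dist}(f(x),V)\le D\|g(x)\|$ whenever $f(x)\le f_0$.

Suppose that the level set $\{f\le f_0\}$ is bounded. If $f$ is convex, AF3 holds with $V=\{\min f\}$ and $D$ the diameter of that set. If $f$ is real-analytic, the Łojasiewicz inequality [13] gives each point $\bar x$ a neighbourhood on which $|f(x)-f(\bar x)|$ is at most a multiple of $\|g(x)\|$. AF3 then follows by taking a finite subcover.

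**Theorem 3.2** *Suppose that* (2.2) *and* AF3 *hold. There is a constant $\kappa_5$, independent of $M$ and $\epsilon$, such that for all $\epsilon\in(0,\frac12]$ Algorithm* 2.1 *terminates after at most $\kappa_5(M+1)\epsilon^{-1}$ iterations and $\kappa_5(M+1)\epsilon^{-1}\log\epsilon^{-1}$ function evaluations.*

*Proof* Define $\rho(v)={\rm dist}(v,V)$ and
$$h(v)=\max\left[\epsilon^2,\min\left[\rho(v)^2,\epsilon\sqrt{\rho(v)}\right]\right].$$
The two terms in the minimum cross at $\rho=\epsilon^{2/3}$, so $h$ is Lipschitz continuous with constant 2.

Let $\|g_k\|>\epsilon$. Either $R_k-f_k\ge\frac12\rho(R_k)$, or $\rho(f_k)\ge\frac12\rho(R_k)$. In the second case AF3 gives $\|g_k\|\ge\rho(R_k)/(2D)$. In both cases, (3.1) implies that
$$R_k-f_{k+1}\ge c\,h(R_k),\qquad c=\min\left[1,\kappa_3/\sqrt2,\kappa_3/(4D^2)\right].$$

Suppose that iterations $k,\dots,k+M$ are all performed. By (2.5), one of them, say $j$, satisfies $R_{k+M+1}\le R_j-c\,h(R_j)$, and $R_j\le R_k$. Since $h\le3h(R_j)$ on $[R_j-c\,h(R_j),R_j]$, we deduce that
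$$\int_{R_{k+M+1}}^{R_k}\frac{dv}{h(v)}\ge\frac c3 .$$
On the other hand,
$$\int_{\kappa_{\rm lbf}}^{f_0}\frac{dv}{h(v)}\le\sum_{\bar v\in V}\int_{\kappa_{\rm lbf}}^{f_0}\left(\frac1{\max[\epsilon^2,(v-\bar v)^2]}+\frac1{\epsilon\sqrt{|v-\bar v|}}\right)dv\le\frac{|V|\left(4+3\sqrt{f_0-\kappa_{\rm lbf}}\right)}{\epsilon}.$$
There are therefore $O(\epsilon^{-1})$ complete blocks of $M+1$ iterations. Finally, (2.3) gives $t_k\le(f_0-\kappa_{\rm lbf})/(\alpha\kappa_1\epsilon^2)$, so $N_k=O(\log\epsilon^{-1})$ by (3.2). □

We next show that both bounds are sharp on strongly convex functions. If $f$ is $\mu$-strongly convex, its condition number is $Q=L_g/\mu$. For $M\geq1$, we denote by $m$ the largest even integer not exceeding $M+1$, so that $M\le m\le2M$.

**Theorem 3.3** *Let $M\ge1$ and $\varrho\in(\alpha,\beta)$, and set $Q=\max[\varrho/(1-\varrho),(1-\varrho)/\varrho]^2$. There exist a univariate strongly convex function $\phi$ with condition number $Q$, a point $x_0$ and constants $c,\epsilon_0>0$, all independent of $M$, with the following properties. The function $\phi$ is quadratic if $\varrho=\frac12$.*

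(i) *For each $\epsilon\in(0,\epsilon_0]$ there is $\lambda\in[1/(2t_{\rm ini}),1/t_{\rm ini}]$ such that Algorithm* 2.1 *with $d_k=-g_k$, applied to $\lambda\phi$, needs at least $cM\epsilon^{-1}$ iterations and $cM\epsilon^{-1}\log\epsilon^{-1}$ function evaluations.*

(ii) *On $\phi/t_{\rm ini}$, there is an infinite run satisfying* (2.2) *with $\limsup_k|g_k|>0$.*

*Proof* Let $\phi$ be even, with $\phi(0)=0$. On $[0,1]$, let $\phi'$ be the piecewise linear interpolant of $(0,0)$, $(1-\varrho,\varrho)$ and $(1,1)$, and let $\phi'(x)=x$ for $x\ge1$. The slopes of $\phi'$ lie in $[1/\sqrt Q,\sqrt Q]$, and
$$\phi(x)=\varrho+\tfrac12(x^2-1)\qquad(|x|\ge1).$$
For a small $\delta\in(0,\frac14]$, choose $x_0>1$ with $\phi(x_0)=\varrho+\delta$. We use directions given by
$$t_{\rm ini}d_k=-(1-\nu_k)\phi'(x_k),\qquad 0<\nu_k\le\delta.$$
For given directions, the linesearch is unchanged when $f$ is multiplied by a positive constant. We may thus compute $R_k$ and $\gamma_k$ for $\phi$ itself. All iterates satisfy $|x_k|\le x_0\le2$.

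Suppose that $|x_k|\ge1$. The first trial point is $\nu_kx_k$. Since $R_k\in[\varrho,\varrho+\delta]$ and $x_k^2\in[1,1+2\delta]$, we have
$$\frac{R_k-\phi(\nu_kx_k)}{t_{\rm ini}\gamma_k}=\frac{R_k-\phi(\nu_kx_k)}{(1-\nu_k)x_k^2}=\varrho+O(\delta).$$
Fix $\delta$ so small that this ratio lies in $[\alpha,\beta]$. Then $x_{k+1}=\nu_kx_k$, and
$$\nu_k/\sqrt Q\le|\phi'(x_{k+1})|\le2\sqrt Q\,\nu_k. \tag{3.4}$$
As $|s_{k+1}|\le4$, condition (2.4) at iteration $k+1$ gives
$$\phi(x_{k+2})\ge R_{k+1}-8\sqrt Q\,\nu_k\ge\phi(x_{k+2-m})-8\sqrt Q\,\nu_k. \tag{3.5}$$

To prove (i), take $\nu_k=\nu=4\sqrt Q\,t_{\rm ini}\epsilon$ and $\lambda=(1-\nu)/t_{\rm ini}$, so that $d_k=-g_k$. Let $K=m\lfloor\delta/(8\sqrt Q\nu)\rfloor$. By induction, (3.5) shows that
$$\phi(x_k)\ge\varrho+\delta-8\sqrt Q\,\nu\lceil k/m\rceil\ge\varrho\qquad\text{for all even }k\le K.$$
Thus $|x_k|\geq1$ for these $k$, and (3.4) gives $|g_k|\ge2\epsilon$ for all $k\le K$. For odd $k<K$, we have $|s_k|\ge\frac12$ and $t_{\rm ini}|d_k|\le2\sqrt Q\nu$. Hence $N_k\ge\log_2(1/(4\sqrt Q\nu))$ by (3.2), and (i) follows for small $\epsilon_0$.

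To prove (ii), take $\nu_k=2^{-k}\delta/(16\sqrt Q)$, so that $d_k=-(1-\nu_k)g_k$. By (3.5), $\phi(x_k)\ge\varrho+\delta-8\sqrt Q\sum_{j<k}\nu_j\ge\varrho$ for all even $k$. The odd iterates are non-zero by (3.4). □

With the usual choice $\alpha<\frac12<\beta$, these examples may thus be taken to be univariate quadratics. Linear convergence is recovered if $\beta$ is small enough to forbid a step onto the minimizer.

**Theorem 3.4** *Let $Q\ge1$ and $b=\beta(1+\sqrt Q)$.*

(i) *If $b<1$, $f$ is $\mu$-strongly convex with condition number $Q$ and minimum $f_*$, and* (2.2) *holds, then*
$$R_{k+M+1}-f_*\le\left(1-\tfrac29\mu\kappa_3(1-b)^2\right)(R_k-f_*).$$

(ii) *If $b>1$, $\alpha<\frac12$ and $M\ge1$, both conclusions of Theorem* 3.3 *hold for a function with condition number at most $Q$.*

*Proof* For (ii), choose $\varrho\in(\alpha,\beta)\cap[1/(1+\sqrt Q),\frac12]$ in Theorem 3.3.

For (i), assume that the minimizer is $0$ and that $f_*=0$. The derivative of $u\mapsto f(ux)$ on $[0,1]$ is at least $\mu\|x\|^2u$, and also at least $\langle g(x),x\rangle-L_g\|x\|^2(1-u)$. Integrate the first bound on $[0,1-\tau]$ and the second on $[1-\tau,1]$, where $\tau=1/(1+\sqrt Q)$. The terms in $\|x\|^2$ cancel, leaving
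$$\langle g(x),x\rangle\le(1+\sqrt Q)f(x).$$
We also have $\|g(x)\|^2\le2L_gf(x)$ and $\|x\|^2\le2f(x)/\mu$. Therefore (2.4) gives
$$R_k\le f_{k+1}+\beta\langle g_k,x_k-x_{k+1}\rangle\le f_{k+1}+bf_k+2b\sqrt{f_kf_{k+1}}. \tag{3.6}$$
Since $f_k,f_{k+1}\le R_k$ and $b<1$, it follows that $(1-b)R_k\le3\sqrt{R_kf_{k+1}}$. Using (2.5) and $f_0=R_0$, we obtain $f_k\ge\frac19(1-b)^2R_k$ for all $k$. Then (3.1) gives
$$R_k-f_{k+1}\ge2\mu\kappa_3f_k\ge\tfrac29\mu\kappa_3(1-b)^2R_k,$$
and (2.5) concludes the proof. □

Inequality (3.6) uses neither (2.2) nor $b<1$. For $M\ge1$, it implies that $R_{k+M}-f_*\ge(R_k-f_*)/(1+3b)$. On a strongly convex function, no infinite sequence satisfying (2.4) along descent directions can therefore converge superlinearly.

## 4. Newton and quasi-Newton directions

We now show that the oscillation used in Theorem 3.3 arises unavoidably with good directions. We no longer impose (2.2), and we assume the following throughout this section.

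**AF4** $f$ is twice continuously differentiable near a point $x_*$ at which $g(x_*)=0$ and $\nabla^2f(x_*)$ is positive definite.

**AA** $M\ge1$, $t_{\rm ini}=1$ and $\beta>\frac12+2\alpha$.

The last inequality holds for $\alpha=10^{-4}$ and $\beta=0.9$, and for $\beta=1-\alpha$ with $\alpha<\frac16$.

The linesearch and the methods considered below are invariant under affine changes of variables, which alter norms only by bounded factors. We may therefore assume that $x_*=0$, $f(0)=0$ and $\nabla^2f(0)=I$. For $x_k\neq0$ near $0$, define
$$r_k=\sqrt{2f_k},\qquad\bar r_k=\sqrt{2R_k},\qquad\eta_k=\frac{r_k}{\bar r_k}\in(0,1],\qquad\xi_k=\frac{\|d_k+g_k\|}{\|g_k\|}.$$
We write $a\sim a'$ if $a/a'\to1$. As $x_k\to0$,
$$g_k=x_k+o(r_k)\quad\text{and}\quad\|g_k\|\sim\|x_k\|\sim r_k. \tag{4.1}$$
The condition $\xi_k\to0$ is that of Dennis and Moré [14], which characterizes superlinear convergence for unit steps. Finally, set $\bar\eta=(\beta+\frac12)^{-1/2}<1$.

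**Lemma 4.1** *For each $\delta\in(0,\frac12]$ there is $\delta'>0$ such that the following holds whenever $0<\|x_k\|\le\delta'$ and $\|x_{k+1}\|\le\delta'$.*

(i) $r_{k+1}\ge\bar r_k-2r_k$.

(ii) *If $\xi_k\le\delta'$, then either $t_k=1$ and $r_{k+1}\le\delta r_k$, or $t_k\ge2$ and $r_{k+1}\ge(1-\delta)r_k$.*

(iii) *If $\xi_k\le\delta'$ and $\eta_k\ge\bar\eta$, then $t_k=1$.*

*Proof* By (2.4), (4.1) and $\beta<1$, we have for small $\delta'$ that
$$\bar r_k^2-r_{k+1}^2\le2\beta\|g_k\|(\|x_k\|+\|x_{k+1}\|)\le2r_k(\bar r_k+r_{k+1}).$$
This proves (i).

Now let $\xi_k\le\delta'$, and let $o(1)$ refer to $\delta'\to0$. Then $d_k=-x_k+o(r_k)$, so that
$$\gamma_k\sim r_k^2,\qquad f(x_k+d_k)=o(r_k^2),\qquad f(x_k+2d_k)\sim\tfrac12r_k^2.$$
Since $R_k\ge\frac12r_k^2$ and $\alpha<\frac12$, the unit stepsize is not too long. If $\eta_k\ge\bar\eta$, then $R_k\le\frac12(\beta+\frac12)r_k^2$. As $\frac12(\beta+\frac12)<\beta$, the unit stepsize is then not too short either, which proves (iii).

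If the unit stepsize is accepted, then $r_{k+1}=o(r_k)$. Otherwise it is too short, so $R_k\ge(\beta+o(1))r_k^2$. Because $\beta>\frac12+2\alpha$, the stepsize $2$ is then not too long. Hence $t_k\ge2$ and $\|x_{k+1}\|\ge2\|d_k\|-\|x_k\|\sim r_k$. This proves (ii). □

A short sequence of accurate directions must then produce an iterate far below the reference level.

**Lemma 4.2** *Consider an infinite run converging to $0$. For each $\delta>0$ there is $\delta'>0$ with the following property. If $k$ is large enough and $\xi_j\le\delta'$ for $k\le j\le k+M$, then $\eta_j\le\delta$ for some $j\in\{k+1,\dots,k+M+1\}$.*

*Proof* Reduce $\delta$ so that $(1-\delta)^M\ge\bar\eta$, and apply Lemma 4.1. If $t_j=1$ for some $j\in\{k,\dots,k+M\}$, then $\eta_{j+1}\le r_{j+1}/r_j\le\delta$, because $M\ge1$. Otherwise, part (ii) gives $\eta_{k+M}\ge(1-\delta)^M\ge\bar\eta$. Part (iii) then gives $t_{k+M}=1$, a contradiction. □

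We can now describe every convergent run with superlinear directions. In the next statement, $\asymp$ and $\Theta$ hide positive constants independent of $M$. The estimates hold for $k$ large enough and $\epsilon$ small enough, these thresholds depending on the run.

**Theorem 4.3** *Suppose that* AF4 *and* AA *hold. Consider an infinite run converging to $x_*$ with $\|x_k+d_k-x_*\|=o(\|x_k-x_*\|)$. Then the indices of one parity, called high, satisfy $t_k=1$ eventually, and along them*
$$\frac{f_{k+1}-f(x_*)}{f_k-f(x_*)}\to0\quad\text{and}\quad\frac{f_{k+2}-f(x_*)}{f_k-f(x_*)}\to1. \tag{4.2}$$
*Suppose in addition that, for some $p>1$ and $c_1,c_2>0$ and all large $k$,*
$$c_1\|x_k-x_*\|^p\le\|x_k+d_k-x_*\|\le c_2\|x_k-x_*\|^p. \tag{4.3}$$
*Then $\|g_k\|\asymp(M/k)^{1/(p-1)}$ for high $k$ and $\|g_k\|\asymp(M/k)^{p/(p-1)}$ for the other indices, called low. Reaching $\|g_k\|\le\epsilon$ takes $\Theta(M\epsilon^{-(1-1/p)})$ iterations and $\Theta(M\epsilon^{-(1-1/p)}\log\epsilon^{-1})$ function evaluations.*

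*Proof* By (4.1), $\xi_k\to0$. Fix $\delta>0$ with $1-2\delta\ge\bar\eta$. Lemma 4.2 provides arbitrarily large $k$ with $\eta_k\le\delta$. For such $k$, Lemma 4.1(i) gives
$$\eta_{k+1}\ge r_{k+1}/\bar r_k\ge1-2\eta_k\ge\bar\eta. \tag{4.4}$$
Parts (ii) and (iii) of that lemma then give $t_{k+1}=1$ and $\eta_{k+2}\le\delta$. The pattern thus repeats indefinitely, and we call the indices with the parity of $k$ low.

For low $k$ we have $r_k=o(r_{k-1})$, and so $\eta_k\to0$. By (4.4), $\eta_k\to1$ along the high indices. Since $r_{k-1}\le\bar r_k\le\bar r_{k-1}$, we obtain
$$r_{k-1}\sim\bar r_k\sim r_{k+1}\qquad(k\text{ low}). \tag{4.5}$$
This proves (4.2).

For low $k$, we also have $\|s_k\|\sim\bar r_k$ and $t_k\gamma_k\sim\|g_k\|\|s_k\|\sim r_k\bar r_k$. Conditions (2.3) and (2.4) therefore become
$$(\alpha+o(1))r_k\le\bar r_k-r_{k+1}\le(\beta+o(1))r_k. \tag{4.6}$$

Assume now (4.3). Together with (4.5), it gives $r_k\asymp\bar r_k^{\,p}$ for low $k$. Set $u_k=r_k^{1-p}$. By (4.6) and the mean value theorem, there are constants $a_1,a_2>0$, independent of $M$, such that $a_1\le u_{k+1}-\bar r_k^{\,1-p}\le a_2$ for all large low $k$. The maximum defining $\bar r_k$ is eventually attained at a high index. Thus, for all large high $\ell$,
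$$a_1\le u_\ell-\min[u_{\ell-2},u_{\ell-4},\dots,u_{\ell-m}]\le a_2.$$
By induction, $a_1\ell/m-O(1)\le u_\ell\le a_2\ell/m+O(1)$. This gives the stated rates and the iteration count.

Finally, $N_k=1$ for large high $k$, while $t_k\sim\bar r_k/r_k\asymp k/M$ for low $k$. Since $\xi_k\to0$, (2.2) holds for large $k$ with $\kappa_1=\frac12$ and $\kappa_2=2$. Thus (3.2) gives $N_k\asymp\log(k/M)$ for low $k$, and summing yields the evaluation count. □

**Corollary 4.4** *Suppose that* AA *holds, that $f$ is strongly convex and three times continuously differentiable near its minimizer $x_*$, and that*
$$\nabla^3f(x_*)[u,u]\ne0\quad\text{for all }u\ne0. \tag{4.7}$$
*Let $d_k=-[\nabla^2f(x_k)]^{-1}g_k$. For every $x_0\ne x_*$ close enough to $x_*$, the run with $\epsilon=0$ is infinite and converges to $x_*$. Reaching $\|g_k\|\le\epsilon$ takes $\Theta(M\epsilon^{-1/2})$ iterations and $\Theta(M\epsilon^{-1/2}\log\epsilon^{-1})$ function evaluations as $\epsilon\to0$.*

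*Proof* Taylor's theorem gives $x_k+d_k=\frac12\nabla^3f(0)[x_k,x_k]+o(\|x_k\|^2)$. Hence (4.3) holds near $0$ with $p=2$. If $x_0$ is close to $0$, strong convexity and (2.5) keep all iterates in a ball where (2.2), (4.3) and Lemma 4.1 with $\delta=\frac12$ apply. Part (ii) of that lemma gives
$$r_{k+1}\ge\min[c\,r_k^2,\tfrac12r_k] \tag{4.8}$$
for some $c>0$, so the run is infinite. Part (i) gives $\max[r_k,r_{k+1}]\ge\frac13\bar r_k$.

If $\bar r_k$ did not tend to zero, this inequality and (4.8) would keep $r_k$, and hence $\|g_k\|$, bounded away from zero. Then (3.1) and (2.5) would give $R_k\to-\infty$, contradicting AF0. Thus $x_k\to0$, and Theorem 4.3 applies. □

Condition (4.7) is generic, since it holds whenever the cubic form $\nabla^3f(x_*)[u,u,u]$ has non-zero discriminant. A simple example is $f(x)=\frac12\sum_i(x_i^2+\sin x_i)$.

We now turn to the BFGS method, for which $d_k=-H_kg_k$ and $H_0$ is symmetric positive definite. With $y_k=g_{k+1}-g_k$, the update is
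$$H_{k+1}=P_k^TH_kP_k+\frac{s_ks_k^T}{\langle y_k,s_k\rangle},\qquad P_k=I-\frac{y_ks_k^T}{\langle y_k,s_k\rangle}, \tag{4.9}$$
whenever $\langle y_k,s_k\rangle>0$. Otherwise $H_{k+1}$ may be any symmetric positive definite matrix.

The mechanism resembles the stagnation of one endpoint in *regula falsi*. The secant equation makes the low iterates improve on one another, while the high iterates hardly move. The difficulty is that neither $\xi_k\to0$ nor the boundedness of $H_k$ is known in advance.

We argue by contradiction, so the next two lemmas concern *an infinite BFGS run converging to $0$*. For such a run,
$$y_k=s_k+o(\|s_k\|), \tag{4.10}$$
and (4.9) is used for all large $k$. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and define
$$q_k=\gamma_k/\|d_k\|^2,\qquad\omega_k=(q_k-1-\ln q_k)+q_k\tan^2\theta_k\ge0.$$
Since $\|d_k\|/\|g_k\|=\cos\theta_k/q_k$, we have
$$\|d_k\|\le e^{1+\omega_k}\|g_k\|,\qquad\text{and}\qquad\xi_k\to0\ \text{ when }\ \omega_k\to0. \tag{4.11}$$
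The first lemma combines the potential function of Byrd and Nocedal [12] with the argument of Pliss's lemma [15].

**Lemma 4.5** *For each $\tau>0$ there are arbitrarily large $k$ such that $\sum_{j=k}^{k+\ell-1}\omega_j\le\tau\ell$ for all $\ell\ge1$.*

*Proof* Let $B_k=H_k^{-1}$ and $\psi_k={\rm tr}\,B_k-\ln\det B_k>0$. The standard BFGS identities [12] are
$${\rm tr}\,B_{k+1}={\rm tr}\,B_k-\frac{\|B_ks_k\|^2}{\langle s_k,B_ks_k\rangle}+\frac{\|y_k\|^2}{\langle y_k,s_k\rangle},\qquad\det B_{k+1}=\frac{\langle y_k,s_k\rangle}{\langle s_k,B_ks_k\rangle}\det B_k.$$
With $B_ks_k=-t_kg_k$ and (4.10), they give $\psi_{k+1}=\psi_k-\omega_k+o(1)$. Hence $\sum_{j<K}\omega_j=o(K)$, and $\sum_{j<K}\omega_j-\tau K\to-\infty$. For any $K_0$, take $k$ to maximize this last expression over $K\ge K_0$. □

The second lemma compares two successive low iterates. Set $\Omega_k=\omega_{k+1}+\omega_{k+2}$.

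**Lemma 4.6** *There are constants $\eta_*\in(0,\frac14]$ and $C\ge1$ such that, for all large $k$,*
$$\eta_ke^{\Omega_k}\le\eta_*\quad\text{implies}\quad\eta_{k+2}\le\eta_k\,e^{-1+C\Omega_k}.$$

*Proof* By (4.11), there is an absolute constant $C\ge1$ such that $2\xi_j+\frac14\le e^{-1+C\omega_j}$ for all $j$. Indeed, the left-hand side is below $1/e$ when $\omega_j$ is small, and it never exceeds $8e^{\omega_j}$. It therefore suffices to show that
$$\eta_{k+2}\le(2\xi_{k+2}+\tfrac14)\eta_k \tag{4.12}$$
holds eventually along any sequence of indices $k\to\infty$ for which $\eta_ke^{\Omega_k}\to0$. All limits below refer to such a sequence.

Write $r=\bar r_k$, $H=H_{k+1}$, $P=P_{k+1}$, $s=s_{k+1}$, $y=y_{k+1}$ and $v=Hg_k$. Lemma 4.1(i), (2.5) and (4.1) give
$$\|g_k\|\sim\eta_kr,\quad\|g_{k+1}\|\sim r,\quad\eta_{k+1}\to1,\quad s_k=g_{k+1}+o(r),\quad\|g_{k+2}\|=O(r).$$
The secant equation $Hy_k=s_k$ gives
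$$d_{k+1}=-s_k-v. \tag{4.13}$$

- *The direction $d_{k+1}$ has the correct slope.* By (4.13), the symmetry of $H$ and (4.11),
$$\gamma_{k+1}=\langle g_{k+1},s_k\rangle-\langle d_{k+1},g_k\rangle=(1+o(1))r^2+O(\eta_ke^{\omega_{k+1}}r^2)\sim r^2. \tag{4.14}$$

- *The unit step is accepted at iteration $k+1$.* Since $Py=0$, we may define $z=Pg_{k+1}=Pg_{k+2}$. From (4.9), (4.11) and (4.13),
$$\langle z,Hz\rangle\le\gamma_{k+2}=O(e^{\omega_{k+2}}r^2),\qquad\langle g_k,Hg_k\rangle\le\|g_k\|\|v\|=O(\eta_ke^{\omega_{k+1}}r^2).$$
The Cauchy–Schwarz inequality in the inner product defined by $H$ then gives
$$\langle z,v\rangle^2=O(\eta_ke^{\Omega_k}r^4)=o(r^4).$$
Now $s^TP=0$, so $z$ is orthogonal to $d_{k+1}$. By (4.13), $\langle z,s_k\rangle=-\langle z,v\rangle=o(r^2)$.

  On the other hand, (4.10) shows that $P$ differs by $o(1)$ from the orthogonal projector onto $d_{k+1}^\perp$. Hence $\langle z,s_k\rangle=(\sin^2\theta_{k+1}+o(1))r^2$. We conclude that $\theta_{k+1}\to0$, and (4.14) then gives $\xi_{k+1}\to0$. By Lemma 4.1 and (4.13), we eventually have
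$$t_{k+1}=1,\qquad r_{k+2}=o(r),\qquad x_{k+2}=x_k-Hg_k. \tag{4.15}$$

- *The new low iterate is controlled by the old one.* Put $\hat g=g_{k+2}$ and $w=H\hat g$. By (4.15) and the symmetry of $H$,
$$\langle\hat g,x_{k+2}\rangle=\langle\hat g,x_k-g_k\rangle+\langle\hat g-w,g_k\rangle.$$
In view of (4.1), this implies that
$$\frac{r_{k+2}}{r_k}\le(1+o(1))\frac{\|\hat g-w\|}{\|\hat g\|}+o(1). \tag{4.16}$$
It remains to compare $w$ with $-d_{k+2}$. Let $\sigma=\langle s,\hat g\rangle/\langle y,s\rangle$. Since $t_{k+1}=1$, we have $Hy=w+s$, and therefore
$$HP\hat g=(1-\sigma)w-\sigma s,\qquad\langle y,w\rangle=\langle w,\hat g\rangle+\langle s,\hat g\rangle.$$
Substituting in (4.9) and using $P^Ts=0$, we find that
$$-d_{k+2}=(1-\sigma)P^Tw+\sigma s=(1-\sigma)\left(w-\frac{\langle w,\hat g\rangle}{\langle y,s\rangle}s\right)+\sigma^2s.$$
Here $\|s\|\sim r$, $\langle y,s\rangle\sim r^2$ and $\sigma=O(\|\hat g\|/r)=o(1)$. Thus $-d_{k+2}=w+o(\|w\|+\|\hat g\|)$. It follows that $\|w\|=O((1+\xi_{k+2})\|\hat g\|)$, and then that
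$$\|\hat g-w\|/\|\hat g\|\le\xi_{k+2}+o(1)(1+\xi_{k+2}).$$

Combining this bound with (4.16) and $\bar r_{k+2}\ge r_{k+1}\sim\bar r_k$ gives (4.12). □

**Theorem 4.7** *Suppose that* AF4 *and* AA *hold. Then no infinite run of Algorithm* 2.1 *with BFGS directions converges to $x_*$, whatever $x_0$ and $H_0$. In particular, if $f$ is also strongly convex, either $x_k=x_*$ for some $k$, or*
$$\lim_{k\to\infty}R_k>f(x_*)\quad\text{and}\quad\limsup_{k\to\infty}\|g_k\|>0.$$

*Proof* Suppose that an infinite run converges to $x_*=0$. Take $\eta_*$ and $C$ from Lemma 4.6, and take $\delta'$ from Lemma 4.2 for $\delta=\eta_*/e$. Using (4.11), choose $\tau>0$ so small that $C\tau(M+4)\le1$ and that $\omega_j\le\tau(M+1)$ implies $\xi_j\le\delta'$.

Let $k$ be a large index given by Lemma 4.5. Then $\xi_j\le\delta'$ for $k\le j\le k+M$. By Lemma 4.2, there is $k_0\in\{k+1,\dots,k+M+1\}$ with $\eta_{k_0}\le\eta_*/e$. Define $k_i=k_0+2i$ and $W_i=\sum_{\ell<i}\Omega_{k_\ell}$. The choice of $k$ ensures that
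$$CW_{i+1}\le C\tau(M+4+2i)\le1+\tfrac12i\qquad(i\ge0).$$

We claim that $\eta_{k_i}\le\eta_{k_0}e^{-i+CW_i}$ for all $i$. This is trivial for $i=0$. If it holds for some $i$, then
$$\eta_{k_i}e^{\Omega_{k_i}}\le\eta_{k_0}e^{-i+CW_{i+1}}\le\eta_*e^{-i/2}. \tag{4.17}$$
Lemma 4.6 thus applies at $k_i$ and gives the claim for $i+1$.

Hence (4.17) holds for all $i$, and Lemma 4.1(i) yields
$$\bar r_{k_{i+1}}\ge r_{k_i+1}\ge(1-2\eta_{k_i})\bar r_{k_i}\ge\left(1-\tfrac12e^{-i/2}\right)\bar r_{k_i}.$$
The infinite product of these factors is positive, which contradicts $\bar r_k\to0$. The last assertion follows from strong convexity and the monotonicity of $R_k$. □

Infinite runs do occur. Let $n=1$, let $f$ be strongly convex and three times continuously differentiable with $f'''(x_*)\ne0$, let $x_0\ne x_*$ be close to $x_*$, and take $H_0=1/f''(x_0)$. All iterates stay close to $x_*$ and all $\xi_k$ are small. By Lemma 4.1(ii), only a unit step could reach $x_*$. But $f'$ is strictly convex or strictly concave near $x_*$, so no Newton or secant step from other points does so. The directions in this example also satisfy (2.2).

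Note that Theorem 4.7 concerns the whole sequence. It does not say that a test $\|g_k\|\le\epsilon$ with $\epsilon>0$ is met slowly, since a subsequence may converge fast.

## 5. Conclusions and perspectives

We have shown that, for $M\ge1$ and gradient-related directions, the worst-case evaluation complexity of the non-monotone Goldstein linesearch is of order $M\epsilon^{-1}\log\epsilon^{-1}$. This holds on convex and on real-analytic problems with bounded level sets, and already on strongly convex ones. Under AA, the linesearch also makes Newton's method generically sublinear and prevents infinite BFGS runs from converging to non-degenerate minimizers.

None of our negative results applies to the backtracking rule of [1], and the proofs suggest a simple remedy: keep $R_k$ in (2.3), but replace it by $f_k$ in (2.4). On a $\mu$-strongly convex function and under (2.2), no stepsize exceeding $2(1-\beta)/(\mu\kappa_1)$ is then too short. The stepsizes are therefore bounded, as in Dai's analysis [7]. Moreover, for $\alpha<\frac12<\beta$, the expansions in the proof of Lemma 4.1 show that the unit step is accepted near $x_*$ whenever $\xi_k$ is small.

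Our analysis leaves open the boundary case $\beta=1/(1+\sqrt Q)$ of Theorem 3.4 and the local behaviour for $\frac12<\beta\le\frac12+2\alpha$. It would also be of interest to know whether Theorem 4.7 extends to the whole restricted Broyden class.
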